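# Treewidth in proof construction: a threshold at log\* n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical satisfiability is easy on instances of small treewidth, while quantified Boolean formulas are PSPACE-complete already at constant treewidth. We determine what happens in implicational intuitionistic propositional logic (IIPC), which has been proposed as a PSPACE counterpart of SAT. There is a threshold, and we locate it up to an additive constant $c$. Judgements of size $n$ and treewidth at most $\log^* n-c$ are decidable in time $O(n\log n)$, and the provable ones have proofs of $O(n\log n)$ steps. At treewidth $\log^* n+c$, provability is PSPACE-complete even at order three, and some provable judgements need natural deduction proofs of $2^{n^{\Omega(1)}}$ steps. The number of variables has a threshold at the same place, where the problem becomes *co*-NP-complete. For the full intuitionistic calculus, we show that a judgement of bounded treewidth with $d$ negative disjunctions shrinks in linear time to an equiprovable one of size $O(d+1)$.

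## 1. Introduction

A hard problem often becomes easy when its instance is assembled from parts that share little information. For SAT this is a theorem: a set of clauses of treewidth $k$ is decided in time $2^{O(k)}$ times a polynomial [6]. The usual PSPACE extension of SAT loses this property. Pan and Vardi [14] showed that quantified Boolean formulas (QBF) remain hard when the treewidth grows extremely slowly. Atserias and Oliva [2] then proved PSPACE-completeness at constant treewidth.

Schubert, Urzyczyn and Zdanowski [18] propose another language for PSPACE, namely IIPC. Formulas of order three take the place of 3-CNF. Such a formula is read as a *monotonic automaton*, whose states are the proof goals and whose write-once registers are the assumptions. They also reduce the full calculus IPC to this fragment. We ask whether, with respect to treewidth, this language behaves like SAT or like QBF.

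It behaves like neither. Provability in IIPC is decidable in linear time for every fixed treewidth $k$. The constant factor is a tower of exponentials of height $k+O(1)$, and this height is optimal up to an additive constant unless P = PSPACE. Thus the problem passes from almost linear time to PSPACE-completeness within a window of constant size around $k=\log^* n$. In the same window the worst-case length of proofs passes from almost linear to $2^{n^{\Omega(1)}}$, with no complexity assumption.

The lower bounds come from the distinction between states and registers made in [18]. Registers turn out to cost almost no variables: any $m$ of them can be replaced by short formulas over $\log^* m+6$ variables. What then determines the treewidth is the transition graph of the automaton, and that can be a path.

The closest earlier results on intuitionistic logic concern a fixed number of variables. IIPC is PSPACE-complete [19], but by Diego's theorem [7] it has only finitely many nonequivalent formulas in $k$ variables. For each fixed $k$ it is therefore in P. In contrast, Rybakov [17] proved that IPC is PSPACE-complete with two variables. Other subclasses of lower complexity appear in [13, 18]. For modal logic, Praveen [15] showed that satisfiability in transitive models is W[1]-hard when parameterized by treewidth and modal depth. Exponential lower bounds for intuitionistic proofs are due to Hrubeš [9] and, in the implicational case, to Jeřábek [10, 11]. Their formulas have $n^{\Omega(1)}$ variables, and we bring this number down to the optimal $\log^* n+O(1)$. We know of no earlier treatment of treewidth for IIPC.

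Several of our tools are borrowed. Passing interpolants along a tree is the method of Amir and McIlraith [1]. Nested binary numerals were used for non-elementary lower bounds by Frick and Grohe [8]. Our bound on proofs adapts the argument of [11].

Section 2 fixes the definitions. The algorithm is given in Section 3 and the matching hardness result in Section 4. Section 5 deals with formulas in few variables and with the length of proofs. In Section 6 we turn to the full IPC and show that, at bounded treewidth, its difficulty is governed by the number of negative disjunctions. Section 7 lists some open questions.

## 2. Preliminaries

We put $\mathrm{tow}(k)=1$ for $k\le0$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$ for $k\geq 0$. Then $\log^* n$ is the least $k\ge0$ with $\mathrm{tow}(k)\ge n$. Logarithms are binary. Running times refer to a random access machine, and reductions are polynomial-time many-one.

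**Formulas and proofs.** Formulas of IPC are built from *atoms* (variables and $\bot$) by $\to,\wedge,\vee$. In auxiliary formulas we also use the constant $\top$. *Implicational* formulas use only variables and $\to$. For $\Gamma=\{\alpha_1,\dots,\alpha_r\}$ we write $\Gamma\to p$ for $\alpha_1\to\cdots\to\alpha_r\to p$. This formula has *target* $p$ and *arguments* $\alpha_i$. Its *order* is $0$ if $r=0$, and otherwise one more than the largest order of an argument.

Our inputs are *judgements* $\Gamma\vdash\varphi$, with *axioms* $\Gamma$ and *goal* $\varphi$. The *size* of a judgement is the number of occurrences of atoms and connectives in it. An implicational judgement $\Gamma\vdash q$ is *of order three* if $\Gamma\to q$ has order at most three.

The goal of a judgement is *positive* and the axioms are *negative*. The premise of an implication has the polarity opposite to that of the implication. All other immediate subformulas inherit the polarity.

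Proofs of implicational judgements are simply typed lambda-terms, not necessarily normal. The *length* of a proof is the number of its nodes, that is, of natural deduction steps. Every provable implicational judgement has a *long normal* proof. Such a proof of an implication is an abstraction. Such a proof of a variable $q$ applies an assumption with target $q$ to long normal proofs of all its arguments.

Proof search involves only subformulas of the input, and assumptions only accumulate along a branch [18, Section 3]. Hence an IPC judgement of size $n$ is decidable in time $2^{O(n)}$. If it is implicational and provable, it has a proof of length $2^{O(n^3)}$.

**Kripke semantics.** IPC is complete for finite Kripke models, and all our models are finite. A state is *$p$-critical* if it does not force $p$ but all its proper successors do. Suppose $w$ does not force $\Delta\to p$. Then some $p$-critical state $w'\ge w$ forces $\Delta$: take a maximal state above $w$ that forces $\Delta$ and not $p$. We call $w'$ a *witness* for $\Delta\to p$ at $w$.

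**Width.** A *tree decomposition* of a graph assigns a set of vertices, called a *bag*, to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *treewidth* of the graph is the least $k$ for which bags of size $k+1$ suffice. Every clique is contained in a bag. An optimal decomposition of an $n$-vertex graph can be found in time $2^{O(k^3)}n$ [3].

The *graph* of a judgement $J$ has one vertex for each atom of $J$ and one for each occurrence of a compound subformula. For each occurrence of $\alpha\circ\beta$, the vertices of $\alpha\circ\beta$, $\alpha$ and $\beta$ are pairwise adjacent. The *width* of $J$ is the treewidth of this graph. For example, the formulas $(\cdots((p_1\to p_2)\to p_3)\cdots)\to p_m$ have width at most two, although their order and number of variables are unbounded.

In SAT one more often uses the *primal graph*. Its vertices are the atoms, and two atoms are adjacent if they occur in the same axiom or both occur in the goal. The threshold will be the same for both graphs.

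**Lemma 1.** *If the primal graph of $J$ has treewidth $k$, then $J$ has width at most $k+3$. In particular, a judgement with $k$ atoms has width at most $k+2$.*

*Proof.* For each formula of $J$, choose a bag $B$ containing its atoms and attach to it the tree of the compound subformula occurrences of that formula. The bag of an occurrence of $\alpha\circ\beta$ consists of $B$ and the vertices of $\alpha\circ\beta$, $\alpha$ and $\beta$. ∎

**Flat judgements.** We use the standard naming of subformulas, cf. [19, 13]. The *flat form* $J^\flat$ of a judgement $J=(\Gamma\vdash\varphi)$ has a variable $v_\psi$ for each vertex $\psi$ of the graph of $J$, with $v_p=p$ for variables $p$. Its goal is $v_\varphi$. Its axioms are as follows, where $v,a,b$ stand for $v_{\alpha\circ\beta},v_\alpha,v_\beta$:

- $v_\gamma$, for each $\gamma\in\Gamma$;
- $v\to a\to b$ and $(a\to b)\to v$, for each occurrence of $\alpha\to\beta$;
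- $v\to a$, $\ v\to b$ and $a\to b\to v$, for each occurrence of $\alpha\wedge\beta$;
- $a\to v$ and $b\to v$, for each occurrence of $\alpha\vee\beta$, and also $v\to a\vee b$ if the occurrence is negative;
- $v_\bot\to p$, for each variable $p$ of $J$, if $\bot$ occurs in $J$.

The size of $J^\flat$ is linear in that of $J$. Its primal graph is the graph of $J$, with some extra edges at $v_\bot$ if $\bot$ occurs. If $J$ has no negative disjunction, then $J^\flat$ is implicational and of order three.

**Lemma 2.** *$J$ is provable if and only if $J^\flat$ is. If $J$ is implicational and $J^\flat$ has a proof of length $L$, then $J$ has a proof of length at most $2L$.*

*Proof.* Substituting $\psi$ for each $v_\psi$ turns every axiom of $J^\flat$ into a member of $\Gamma$ or a theorem. In the implicational case these theorems are proved by $\lambda x.x$. This gives one direction and the bound.

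Conversely, let $\psi'$ be $\psi$ with $\bot$ replaced by $v_\bot$. The axioms of $J^\flat$ prove $v_\bot\to\psi'$ for every $\psi$ over the atoms of $J$. So if $J$ is provable, then $\varphi'$ follows from $\Gamma'$ and these axioms. By induction, the axioms prove $\psi'\to v_\psi$ for positive occurrences $\psi$, and $v_\psi\to\psi'$ for negative ones. Hence they prove all of $\Gamma'$, then $\varphi'$, and then $v_\varphi$. ∎

## 3. Below the threshold

The algorithm replaces a part of a judgement by its consequences in the variables shared with the rest. We need to know that there are few such consequences, and that nothing is lost.

Let $D(k)$ be the number of nonequivalent $(\wedge,\to,\top)$-formulas in $k$ variables. Each such formula is equivalent to a conjunction, possibly empty, of implicational ones. The next lemma is Diego's theorem with a bound. The argument is the usual one, cf. [5, 20], and we include it because the height of the tower matters.

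**Lemma 3.** $D(k)\le\mathrm{tow}(k+3)$.

*Proof.* In this proof all formulas are $(\wedge,\to,\top)$-formulas. A *theory over $X$* is a deductively closed set of formulas over $X$. If $D(|X|)$ is finite, then every theory is generated by one formula, so there are $D(|X|)$ theories.

We prove $D(k)^2\le\mathrm{tow}(k+3)$ by induction, starting with $D(0)=1$. Let $|X|=k\ge1$, let $p\in X$, and let $w$ be $p$-critical. Let $T$ be the set of formulas over $X$ forced at all proper successors of $w$. Then $w$ forces $\alpha\to\beta$ if and only if $\alpha\to\beta\in T$ and either $w\nVdash\alpha$ or $w\Vdash\beta$. Thus the theory of $w$ is determined by $T$ and the variables forced at $w$. Moreover, $\psi\in T$ if and only if $\psi[p:=\top]\in T$, so $T$ is determined by a theory over $X-\{p\}$. Altogether, states critical for a variable in $X$ have at most $k2^{k-1}D(k-1)$ different theories.

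If $\varphi\nvdash\psi$, then some state forces $\varphi$ and refutes an implicational conjunct of $\psi$. A witness for that conjunct is a critical state that forces $\varphi$ and not $\psi$. So a formula is determined, up to equivalence, by the theories of critical states that contain it. Therefore
$$D(k)^2\le 2^{\,k2^kD(k-1)}\le 2^{\mathrm{tow}(k+2)},$$
because both $k2^k$ and $D(k-1)$ are at most $\sqrt{\mathrm{tow}(k+2)}$. ∎

For a set $X$ of $k$ variables we can now compute a set $R_X$ of *representatives* of all implicational formulas over $X$. Begin with $X$. As long as there are members $\alpha,\beta$ such that $\alpha\to\beta$ is equivalent to no member, add $\alpha\to\beta$. There are at most $D(k)$ additions, so all members have size below $2^{D(k)+1}$. The computation takes time $\mathrm{tow}(k+O(1))$.

We also need Craig interpolation for the $(\wedge,\to)$-fragment [16], in the following form. It also follows from the proof of Lemma 15 below.

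**Lemma 4.** *Let $\Gamma,\Delta\vdash\psi$ be a provable implicational judgement. There is a finite set $\Theta$ of implicational formulas such that $\Gamma$ proves every member of $\Theta$, and $\Theta,\Delta\vdash\psi$. Every variable of $\Theta$ occurs both in $\Gamma$ and in $\Delta\cup\{\psi\}$.*

**Theorem 5.** *There is a constant $c$ such that judgements of size $n$ and width $k$ without negative disjunctions are decidable in time $\mathrm{tow}(k+c)\cdot n$. If such a judgement is implicational and provable, then it has a proof of length at most $\mathrm{tow}(k+c)\cdot n$.*

*Proof.* By Lemma 2 it suffices to treat the flat form $\Gamma\vdash q$. It is implicational, and its primal graph has treewidth at most $k+1$. Compute a decomposition of that graph, with bags $X_t$. By duplicating bags we may assume that:

- the tree is rooted and binary and has $O(n)$ nodes;
- $q$ belongs to the root bag;
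- every axiom is placed at one node whose bag contains its variables, with at most one axiom at each node.

Let $\Gamma_t$ consist of the axioms placed at $t$ or below, and put
$$I_t=\{\theta\in R_{X_t}\mid \Gamma_t\vdash\theta\}.$$
Suppose $\Delta$ and $\psi$ are implicational, and all variables they share with $\Gamma_t$ belong to $X_t$. Then Lemma 4 gives
$$\Gamma_t,\Delta\vdash\psi\quad\text{if and only if}\quad I_t,\Delta\vdash\psi.\tag{1}$$

Let $t$ have children $s,s'$ and axiom $\gamma$; any of these may be absent. A variable of $\Gamma_s$ that belongs to a bag outside the subtree of $s$ must belong to $X_s$, and likewise for $s'$. We may thus apply (1) first to $s$ and then to $s'$. For $\theta\in R_{X_t}$ we obtain
$$\theta\in I_t\quad\text{if and only if}\quad I_s,I_{s'},\gamma\vdash\theta.\tag{2}$$
The judgement on the right has size at most $\mathrm{tow}(k+O(1))$. Hence the sets $I_t$ can be computed bottom-up, in time $\mathrm{tow}(k+O(1))$ per node. We accept if $q$ belongs to the set at the root.

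To build a proof, list all pairs $(t,\theta)$ with $\theta\in I_t$, children before parents. Give the $i$-th pair a proof variable $y_i$ of type $\theta$. By (2), there is a proof $N_i$ of $\theta$, of length at most $\mathrm{tow}(k+O(1))$, whose free variables are axioms and earlier variables $y_j$. If $y$ is the variable for $q$ at the root, then
$$(\lambda y_1.\,(\lambda y_2.\cdots(\lambda y_r.\,y)N_r\cdots)N_2)N_1$$
is a proof of $\Gamma\vdash q$ of the required length. ∎

## 4. Names for registers

Formulas $\nu_1,\dots,\nu_m$ are *independent* if $\{\nu_i\mid i\in S\}\vdash\nu_j$ holds only when $j\in S$. Classically, $m$ independent formulas need at least $\log m$ variables. Intuitionistically, far fewer suffice.

**Lemma 6.** *For every $m\ge2$ one can construct, in time polynomial in $m$, a family of $m$ independent implicational formulas over at most $\log^* m+6$ variables, each of size $O(\log^2m)$.*

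*Proof.* For $m\le6$ take distinct variables. For $m\ge7$ let $\ell=\lceil\log m\rceil$, so that $2\ell<m$. By recursion, take $2\ell$ independent formulas $\mu_i^b$, where $1\le i\le\ell$ and $b\in\{0,1\}$. Let $p$ be a fresh variable. For a word $w\in\{0,1\}^\ell$ put
$$A_w=\{\mu_1^{w_1},\dots,\mu_\ell^{w_\ell}\},\qquad \nu_w=A_w\to p,$$
and keep $m$ of these formulas.

Suppose $\Sigma\vdash\nu_u$, where $\Sigma=\{\nu_w\mid w\in S\}$. A long normal proof of $\Sigma,A_u\vdash p$ must begin with some $\nu_w\in\Sigma$. So $\Sigma,A_u$ proves every member of $A_w$. Substitute $\top$ for $p$. This makes all of $\Sigma$ provable and leaves $A_u$ and $A_w$ unchanged. Thus $A_u$ alone proves every member of $A_w$. By independence $A_w\subseteq A_u$, whence $u=w\in S$.

We check by induction on $j$ that at most $j+6$ variables are used when $m\le2\,\mathrm{tow}(j)+4$. This is clear for $j=0$. If $7\le m\le2\,\mathrm{tow}(j+1)+4$, then $m\le4\,\mathrm{tow}(j+1)$. Hence $2\ell\le2\,\mathrm{tow}(j)+4$, and only one variable is added.

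The size satisfies $s(m)\le\ell\,(s(2\ell)+1)+1$. This first gives $s(m)=O(m)$ by induction, and then $s(m)=O(\ell^2)$. ∎

**Example 7.** Six variables $a,a',b,b',c,c'$ and a seventh variable $p$ yield eight independent formulas, such as $a\to b'\to c\to p$. An eighth variable yields $16$ formulas, a ninth $256$, and a tenth $2^{128}$.

Independent formulas cannot replace arbitrary variables, but they can replace registers. Following [18], divide the variables of an implicational judgement into *data* and *control* variables. Call the judgement *separated* if it has no subformula $\alpha\to r$ with $r$ a data variable. Every subformula is then either a data variable or has a control target. The judgements that encode monotonic automata in [18] are separated, with registers as data and states as control.

A *naming* is a substitution $\sigma$ that fixes the control variables and sends the data variables to distinct members of an independent family over fresh variables. We always use the family of Lemma 6.

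**Proposition 8.** *If $\Gamma\vdash\varphi$ is separated and $\sigma$ is a naming, then $\Gamma\vdash\varphi$ is provable if and only if $\sigma\Gamma\vdash\sigma\varphi$ is.*

*Proof.* Provability is closed under substitution. For the converse we use induction on a long normal proof $M$ of $\sigma\Gamma\vdash\sigma\varphi$, for all separated judgements at once.

Let $\varphi$ be a data variable. Substitute $\top$ for all control variables. The names are unaffected, and $\sigma\gamma$ becomes provable for each $\gamma\in\Gamma$ that is not a data variable. So $\sigma\varphi$ follows from the names of the data variables that are members of $\Gamma$. By independence, $\varphi\in\Gamma$.

Let $\varphi=\alpha\to\beta$. Then $M=\lambda x.N$, and the induction hypothesis for $N$ gives $\Gamma,\alpha\vdash\beta$.

Let $\varphi$ be a control variable $q$. Then $M=xN_1\dots N_r$, where $x$ has a type $\sigma\gamma$ with target $q$ and $\gamma\in\Gamma$. No name has target $q$. Hence $\gamma=\alpha_1\to\cdots\to\alpha_r\to q$, and $N_i$ proves $\sigma\alpha_i$. By induction $\Gamma\vdash\alpha_i$ for all $i$, and so $\Gamma\vdash q$. ∎

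It remains to apply this to an automaton whose states form a path.

**Theorem 9.** *Provability is PSPACE-complete for judgements $\Gamma\vdash q$ of size $n$ and width at most $\log^* n+13$ whose axioms have the forms*
$$a,\qquad a\to b\to c,\qquad (a\to b)\to c,$$
*where $a,b,c$ are variables. One may also require the primal graph to have treewidth at most $\log^* n+10$.*

*Proof.* Only hardness needs an argument. Consider a quantified Boolean formula
$$\Psi=Q_1x_1\dots Q_mx_m\,(C_1\wedge\cdots\wedge C_h),$$
where the $C_j$ are clauses. Take the $2m$ literals $x_i,\bar x_i$ as data variables, and take control variables $q_0,\dots,q_{m+h}$. Let $\Gamma$ consist of:

1. $(x_i\to q_i)\to q_{i-1}$ and $(\bar x_i\to q_i)\to q_{i-1}$, when $Q_i=\exists$;
2. $(x_i\to q_i)\to(\bar x_i\to q_i)\to q_{i-1}$, when $Q_i=\forall$;
3. $l\to q_{m+j}\to q_{m+j-1}$, for each literal $l$ of $C_j$;
4. $q_{m+h}$.

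Let $S$ be a set of literals. By long normal forms, $\Gamma,S$ proves a literal exactly when it belongs to $S$. It proves $q_i$ exactly when it proves all arguments of some axiom with target $q_i$. Downward induction on $j$ shows that $\Gamma,S\vdash q_{m+j}$ if and only if $S$ meets each of $C_{j+1},\dots,C_h$. Now let $S$ be a valuation of $x_1,\dots,x_i$. Downward induction on $i$ shows that $\Gamma,S\vdash q_i$ if and only if $S$ satisfies $Q_{i+1}x_{i+1}\dots Q_mx_m\bigwedge_jC_j$. Thus $\Psi$ is true if and only if $\Gamma\vdash q_0$.

This judgement is separated. Let $J$ result from it by a naming over a set $Z$ of at most $\log^*(2m)+6$ variables. The bags $Z\cup\{q_{i-1},q_i\}$ form a decomposition of the primal graph of $J$. By Lemma 1, $J$ has width at most $|Z|+4$.

The reduction outputs $J^\flat$. It is correct by Proposition 8 and Lemma 2, and the axioms have the required forms. The size $n$ of $J^\flat$ is at least $2m$, so its primal graph has treewidth at most $|Z|+4\le\log^* n+10$. Another use of Lemma 1 bounds its width. ∎

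Since $\mathrm{tow}(\log^* n-1)<n$ for $n\ge 2$, Theorems 5 and 9 together locate the threshold.

**Corollary 10.** *There is a constant $c$ such that provability of implicational judgements of size $n$ is decidable in time $O(n\log n)$ for width at most $\log^* n-c$, and is PSPACE-complete for width at most $\log^* n+c$. Unless P = PSPACE, judgements of order three and width $k$ cannot be decided in time $\mathrm{tow}(k-14)\cdot n^{O(1)}$.*

## 5. Few variables

By Lemma 1 and Theorem 5, implicational formulas with at most $\log^* n-c$ variables, for a suitable constant $c$, are easy to decide and have short proofs when provable. We now look just above this bound.

### 5.1. The class *co*-NP

The proof of Theorem 9 uses many control variables. Without them, countermodels become small.

**Lemma 11.** *Fix $c\ge0$. An unprovable implicational formula of size $n$ with at most $\log^* n+c$ variables has a countermodel with $O(n^{c+4})$ states.*

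*Proof.* Let $\varphi$ have $k$ variables, and take a model refuting it. Let $W_0$ consist of one witness for $\varphi$. For every $w\in W_i$ and every subformula not forced at $w$, choose a witness at $w$, and put it in $W_{i+1}$ if it differs from $w$. Then $|W_i|\le n^i$. Each chosen state is critical for a variable of $\varphi$, so its proper successors force more of these variables. Hence every state in $W_i$ forces at least $i$ of them.

Let $t(w)$ be the set of subformulas of $\varphi$ forced at $w$. Define a new model whose states are the sets $t(w)$, for $w\in\bigcup_iW_i$, ordered by inclusion. A set forces the variables it contains. By induction, $t(w)$ forces exactly those subformulas that it contains. Indeed, if $\alpha\to\beta\in t(w)$, then every $t(w')\supseteq t(w)$ containing $\alpha$ contains $\beta$. If $\alpha\to\beta\notin t(w)$, then the chosen witness $w'$ gives a set $t(w')\supseteq t(w)$ containing $\alpha$ and not $\beta$. So the new model refutes $\varphi$.

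We count its states, assuming that $n$ is large enough for $j=\log^* n-4$ to be nonnegative. The sets $W_i$ with $i<k-j$ have at most $n^{c+4}$ elements in total. At any other chosen state $w$, the set $F$ of unforced variables has at most $j$ elements. The remaining variables can be replaced by $\top$, so $t(w)$ is determined by $F$ and the theory of $w$ over $F$. By Lemma 3 there are at most $2^kD(j)\le2^kn=O(n^2)$ such sets $t(w)$. ∎

**Theorem 12.** *For every fixed $c\ge7$, provability of implicational formulas of size $n$ with at most $\log^* n+c$ variables is co-NP-complete.*

*Proof.* A countermodel as in Lemma 11 can be guessed and checked in polynomial time.

For hardness we start from the reduction to "order two plus" in [18], with a variable $u$ in place of $\bot$. Given a 3-CNF formula $\Psi$ over $x_1,\dots,x_m$, let $\Gamma$ contain $(x_i\to u)\to(\bar x_i\to u)\to u$ for each $i$, and $\bar l_1\to\bar l_2\to\bar l_3\to u$ for each clause $l_1\vee l_2\vee l_3$.

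If $\Psi$ is unsatisfiable, the axioms of the first kind reduce the goal $u$ to one case per valuation, and an axiom of the second kind closes each case. If a valuation satisfies $\Psi$, then with $u$ false it refutes $\Gamma\to u$ classically. The formula $\Gamma\to u$ is separated, with $u$ as its only control variable. By Proposition 8, a naming turns it into an equiprovable formula with at most $\log^*(2m)+7$ variables. ∎

### 5.2. Long proofs

Next we apply a naming to the hard tautologies of Jeřábek [11]. A substitution instance can have much shorter proofs than the original formula, so his lower bound does not transfer automatically. We repeat his argument, using Proposition 8 at the one point where the substitution matters.

Let $s=\lceil\sqrt m\,\rceil-1$, and identify graphs on $m$ vertices with their sets of edges. We use a theorem of Hrubeš and Pudlák, as stated in [11, Theorem 2.6]:

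> A monotone circuit that rejects all $s$-colourable graphs, and accepts all graphs whose complements are $s$-colourable, has size $2^{\Omega(m^{1/8})}$.

With $i,j$ ranging over vertices and $l$ over the $s$ colours, put
$$\alpha=\big\{\{c_{il}\to v\}_l\to v\big\}_i\to\{c_{il}\to c_{jl}\to e_{ij}\to v\}_{i<j,\;l}\to v .$$
Let $\alpha'$ be a copy of $\alpha$ over new variables $c'_{il},e'_{ij},v'$, and let
$$\Theta=\{(e_{ij}\to u)\to(e'_{ij}\to u)\to u\}_{i<j}\ \cup\ \{\alpha\to u,\ \alpha'\to u\}.$$
The formula $\tau_m=\Theta\to u$ is provable and has size $O(m^{5/2})$ [11, Observation 3.2 and Lemma 3.3]. It is separated, with only three control variables $u,v,v'$.

**Theorem 13.** *There are provable implicational formulas of arbitrarily large size $n$, with at most $\log^* n+9$ variables, all of whose proofs have length $2^{\Omega(n^{1/21})}$. The same lower bound holds for some provable judgements of order three and width at most $\log^* n+14$.*

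*Proof.* Let $\sigma$ be a naming for $\tau_m$. Then $\sigma\tau_m$ has size $n=O(m^{5/2}\log^2m)$ and at most $\log^* n+9$ variables. Let $M$ be a proof of it, of length $L$.

For an occurrence $N$ of a subterm of $M$, let $\psi_N$ be its type and $\Delta_N$ the set of types of its free variables. For graphs $E,E'$, let $P(E,E')$ be the least set that includes
$$\sigma\Theta\ \cup\ \{\sigma e_{ij}\mid ij\in E\}\ \cup\ \{\sigma e'_{ij}\mid ij\in E'\}\tag{3}$$
and contains $\psi_N$ whenever it includes $\Delta_N$. Every member of $P(E,E')$ is provable from (3).

Let $\bar E$ be the complement of $E$. We claim that $P=P(E,\bar E)$ contains $\sigma\alpha$ or $\sigma\alpha'$. Define *good* formulas by a form of Kleene's slash:

- a variable is good if it is not $u$;
- $\beta\to\gamma$ is good unless $\beta$ is a good member of $P$ and $\gamma$ is not good.

Every formula with a target other than $u$ is good. In particular, all names are good.

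If all of $\Delta_N$ are good members of $P$, then so is $\psi_N$. Membership holds by the definition of $P$, and goodness follows by induction on $N$. The cases of a variable and an application are immediate. For $N=\lambda x{:}\beta.N'$ use $\Delta_{N'}\subseteq\Delta_N\cup\{\beta\}$.

Since $M$ is closed, $\sigma\tau_m$ is good. Since $u$ is not good and $\sigma\Theta\subseteq P$, some member of $\sigma\Theta$ is not good. For each $i<j$, one of $\sigma e_{ij},\sigma e'_{ij}$ is a good member of $P$. So one of $\sigma e_{ij}\to u$ and $\sigma e'_{ij}\to u$ is not good, which makes the axiom for $ij$ good. Hence $\sigma\alpha\to u$ or $\sigma\alpha'\to u$ is not good, and the claim follows.

Let $K$ be the complete graph. If $E$ is $s$-colourable, then $\sigma\alpha\notin P(E,K)$. Otherwise Proposition 8 would give
$$\Theta,\ \{e_{ij}\}_{ij\in E},\ \{e'_{ij}\}_{ij\in K}\vdash\alpha .$$
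This fails classically: make $u$ and all $e'_{ij}$ true, make $v$ false, and let the variables $e_{ij}$ and $c_{il}$ describe $E$ and its colouring. Symmetrically, if $\bar E$ is $s$-colourable, then $\sigma\alpha'\notin P(E,\bar E)$. In that case the claim gives $\sigma\alpha\in P(E,\bar E)\subseteq P(E,K)$.

The property "$\sigma\alpha\in P(E,K)$" therefore separates the two classes of graphs. It is computed by $L$ rounds of applying at most $L$ rules, each with at most $L$ premises. This is a monotone circuit of size $O(L^3)$. Hence $L\ge2^{\Omega(m^{1/8})}\ge2^{\Omega(n^{1/21})}$.

For the last statement take the flat form of $\vdash\sigma\tau_m$ and apply Lemmas 1 and 2. ∎

## 6. Disjunction

IPC with two variables is PSPACE-complete [17]. By Lemma 1 it is thus PSPACE-complete at width five. Combining this with Corollary 10 and Theorem 9, we learn how much width a reduction of IPC to IIPC, such as the one in [18], has to use.

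**Corollary 14.** *IPC reduces in polynomial time to judgements of order three and width at most $\log^* n+13$, where $n$ is the size of the output. Unless P = PSPACE, no reduction to IIPC achieves width $\log^* n-c$, with $c$ as in Corollary 10, even on inputs of width at most five.*

Theorem 5 shows that negative disjunctions are responsible for this. We now prove that, at bounded width, the running time need only be exponential in their number. The plan is to compress the implicational parts lying between the disjunctions. Lemma 4 does not apply when the rest of the judgement contains disjunctions, so we use the larger class of hereditary Harrop formulas [12]:
$$\mathsf D::=\top\mid p\mid \mathsf D\wedge\mathsf D\mid \mathsf G\to\mathsf D,\qquad\quad
\mathsf G::=\top\mid p\mid \mathsf G\wedge\mathsf G\mid \mathsf G\vee\mathsf G\mid \mathsf D\to\mathsf G.$$
Implicational formulas belong to both classes.

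**Lemma 15.** *Let $\Gamma$ consist of $\mathsf D$-formulas, let $\Delta$ and $\psi$ be free of $\bot$, and let $\Gamma,\Delta\vdash\psi$.*

*(a) There is a $\mathsf D$-formula $\delta$, over the variables common to $\Gamma$ and $\Delta\cup\{\psi\}$, with $\Gamma\vdash\delta$ and $\delta,\Delta\vdash\psi$.*

*(b) If $\psi$ is a $\mathsf G$-formula, there is a $\mathsf G$-formula $\theta$, over the variables common to $\Delta$ and $\Gamma\cup\{\psi\}$, with $\Delta\vdash\theta$ and $\Gamma,\theta\vdash\psi$.*

*Proof.* We follow Maehara's method, by simultaneous induction on a cut-free sequent derivation. For an initial sequent with goal $p$, the interpolant in (a) is $p$ if $p\in\Gamma$, and the interpolant in (b) is $p$ if $p\in\Delta$. For the other initial sequents it is $\top$.

A rule with one premise keeps the interpolant. The assumption introduced by the right rule for $\to$ is added to $\Delta$ in (a). In (b) it is a $\mathsf D$-formula and is added to $\Gamma$.

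The rules with two premises are listed below. Here $\delta_i$ and $\theta_i$ are obtained from the $i$-th premise by (a) and (b) respectively. Components of an assumption stay on the side of that assumption. The first premise of the left rule for $\alpha\to\beta$ is the one with goal $\alpha$.

| Last rule | (a) | (b) |
|---|---|---|
| right $\wedge$ | $\delta_1\wedge\delta_2$ | $\theta_1\wedge\theta_2$ |
| left $\vee$ in $\Delta$ | $\delta_1\wedge\delta_2$ | $\theta_1\vee\theta_2$ |
| left $\to$ in $\Delta$ | $\delta_1\wedge\delta_2$ | $\delta_1\to\theta_2$ |
| left $\to$ in $\Gamma$ | $\theta_1\to\delta_2$ | $\theta_1\wedge\theta_2$ |

In the last row the principal formula has the form $\mathsf G\to\mathsf D$, so the induction hypothesis applies to both premises. No member of $\Gamma$ is a disjunction, so the list is complete. Each entry belongs to the required class, and the two required judgements follow from those for the premises. ∎

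**Lemma 16.** *Over a finite set $X$ of variables there are finitely many nonequivalent $\mathsf D$- and $\mathsf G$-formulas. Representatives can be computed from $X$.*

*Proof.* We use induction on $|X|$. For empty $X$ all these formulas are equivalent to $\top$.

The union of the two classes is closed under subformulas and under substituting $\top$ for a variable. As in Lemma 3, the formulas of this union forced at a $p$-critical state are determined by the variables forced there and by the formulas of the union over $X-\{p\}$ forced at all proper successors. By induction there are finitely many possibilities. Every $\mathsf D$-formula is equivalent to a conjunction of formulas $\Delta\to p$, so nonequivalent $\mathsf D$-formulas differ at a critical state. Hence there are finitely many $\mathsf D$-formulas over $X$, up to equivalence.

For a $\mathsf D$-formula $\delta$, write $\gamma\equiv_\delta\gamma'$ when $\delta\vdash\gamma\leftrightarrow\gamma'$. We show that $\equiv_\delta$ has finitely many classes of $\mathsf G$-formulas. Since the $\mathsf D$-formulas form a finite order, we may assume this for all $\mathsf D$-formulas strictly stronger than $\delta$.

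If $\delta\vdash\delta'$, then $(\delta'\to\gamma)\equiv_\delta\gamma$. So, modulo $\delta$, each $\mathsf G$-formula is a $(\wedge,\vee)$-combination of $\top$, variables, and formulas $\delta'\to\gamma$ with $\delta\nvdash\delta'$. The $\equiv_\delta$-class of such an implication is determined by the equivalence class of $\delta'$ and the $\equiv_{\delta\wedge\delta'}$-class of $\gamma$. As $\delta\wedge\delta'$ is strictly stronger than $\delta$, there are finitely many generators, and thus finitely many combinations. Taking $\delta=\top$ completes the induction.

To compute representatives, apply the rules of the two grammars to those found so far, until no new class of either kind appears. ∎

The final step is an instance of protrusion replacement [4].

**Theorem 17.** *There is a computable function $f$ with the following property. An IPC judgement of size $n$ and width $k$, with $d$ negative occurrences of disjunction, can be transformed in time $f(k)\cdot n$ into an equiprovable judgement of size at most $f(k)(d+1)$. For fixed $k$, provability is therefore decidable in time $O(n)+2^{O(d)}$.*

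*Proof.* Take the flat form, which is free of $\bot$, and decompose it as in Theorem 5. At most $d$ axioms are not implicational. Mark the nodes carrying them, mark the root, and close the marked set under lowest common ancestors. At most $2d+1$ nodes are marked.

The unmarked nodes form at most $4d+2$ connected components. Each component $C$ is adjacent to one marked node above it. It is adjacent to at most one below it, since otherwise it would contain the lowest common ancestor of two marked nodes. Let $Y_C$ be the union of the bags of these marked neighbours, and let $\Gamma_C$ be the set of axioms placed in $C$. Then $\Gamma_C$ is implicational, and each of its variables that belongs to a bag outside $C$ lies in $Y_C$.

Let $I_C$ be the set of representatives of $\mathsf D$-formulas over $Y_C$ that follow from $\Gamma_C$. By Lemma 15(a), we can replace $\Gamma_C$ by $I_C$, one component after another, without affecting provability. By Lemma 16, the size of $I_C$ is bounded by a computable function of $k$. What remains is the goal, at most $2d+1$ axioms at marked nodes, and at most $4d+2$ sets $I_C$.

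To compute $I_C$, add $Y_C$ to every bag of $C$, which gives bags of size at most $3(k+2)$. Run the algorithm of Theorem 5 on $C$, with representatives of $\mathsf D$-formulas in place of $R_X$. The equivalences (1) and (2) now follow from Lemma 15(a). The set $I_C$ is read off from the set computed at the top node. The time per node is a computable function of $k$. ∎

In particular, IPC is in P for judgements of bounded width with $O(\log n)$ negative disjunctions.

## 7. Conclusions and further research

IIPC, IPC and QBF are all PSPACE-complete, but unless P = PSPACE only the first is tractable at bounded treewidth. For IIPC, both the complexity of provability and the length of proofs change at width $\log^* n\pm O(1)$. For the use of order three formulas as a specification language, this means that small treewidth alone is a weak guarantee. By Example 7, ten shared variables can already carry $2^{128}$ registers.

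Three questions remain. First, the judgements in Theorem 9 are arranged along a path, but the names are trees of unbounded depth. We do not know whether the threshold for pathwidth is also $\log^* n+O(1)$. Second, naming leads out of the NP-complete class "order three minus" of [18], so our lower bound says nothing about the dependence on width in that class. Third, the function $f$ obtained from Lemma 16 grows much faster than $\mathrm{tow}$, and we do not know whether this is necessary in Theorem 17.

## References

[1] E. Amir and S. McIlraith, Partition-based logical reasoning for first-order and propositional theories, *Artificial Intelligence* 162 (2005).

[2] A. Atserias and S. Oliva, Bounded-width QBF is PSPACE-complete, *Journal of Computer and System Sciences* 80 (2014).

[3] H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM Journal on Computing* 25 (1996).

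[4] H. L. Bodlaender, F. V. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh and D. M. Thilikos, (Meta) Kernelization, *Journal of the ACM* 63 (2016).

[5] N. G. de Bruijn, *Exact finite models for minimal propositional calculus over a finite alphabet*, report, Eindhoven University of Technology, 1975.

[6] R. Dechter and J. Pearl, Tree clustering for constraint networks, *Artificial Intelligence* 38 (1989).

[7] A. Diego, *Sur les algèbres de Hilbert*, Gauthier-Villars, 1966.

[8] M. Frick and M. Grohe, The complexity of first-order and monadic second-order logic revisited, *Annals of Pure and Applied Logic* 130 (2004).

[9] P. Hrubeš, A lower bound for intuitionistic logic, *Annals of Pure and Applied Logic* 146 (2007).

[10] E. Jeřábek, Proof complexity of intuitionistic implicational formulas, *Annals of Pure and Applied Logic* 168 (2017).

[11] E. Jeřábek, A simplified lower bound for implicational logic, arXiv:2303.15090.

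[12] D. Miller, G. Nadathur, F. Pfenning and A. Scedrov, Uniform proofs as a foundation for logic programming, *Annals of Pure and Applied Logic* 51 (1991).

[13] G. Mints, Complexity of subclasses of the intuitionistic propositional calculus, *BIT* 32 (1992).

[14] G. Pan and M. Y. Vardi, Fixed-parameter hierarchies inside PSPACE, *Proceedings of LICS*, 2006.

[15] M. Praveen, Does treewidth help in modal satisfiability?, arXiv:1006.2461.

[16] G. R. Renardel de Lavalette, Interpolation in fragments of intuitionistic propositional logic, *The Journal of Symbolic Logic* 54 (1989).

[17] M. N. Rybakov, Complexity of intuitionistic and Visser's basic and formal logics in finitely many variables, *Advances in Modal Logic* 6, 2006.

[18] A. Schubert, P. Urzyczyn and K. Zdanowski, Between proof construction and SAT-solving, arXiv:2405.05670.

[19] R. Statman, Intuitionistic propositional logic is polynomial-space complete, *Theoretical Computer Science* 9 (1979).

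[20] A. Urquhart, Implicational formulas in intuitionistic logic, *The Journal of Symbolic Logic* 39 (1974).
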